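\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Prox}{Prox}
\def\bX{\mathbb{X}}
\def\bY{\mathbb{Y}}
\def\bB{\mathbb{B}}
\def\R{\mathbb{R}}
\def\E{\mathcal{E}}
\def\F{\mathcal{F}}
\def\K{\mathcal{K}}
\def\fE{f_{\E}}

\begin{document}

\title{A short proof of dual representability for affine-constrained nonconvex proximal operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hou, Tang, Toh and Wang proved that, under prox-regularity and a subdifferential sum rule, an affine-constrained nonconvex proximal problem is locally solvable through its convex dual. Their proof establishes prox-regularity of the constrained function and applies the Poliquin--Rockafellar theorem on proximal mappings twice. We give a short proof directly from the definitions. It rests on a one-line bound for a sublevel set, applied once to the primal objective and once to the Lagrangian. The argument gives an explicit neighborhood. It also extends to the critical value of the proximal parameter, where the proximal mappings can be multivalued. Beyond that value the conclusion can fail.
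\end{abstract}

\noindent{\bf keywords:} Dual representability, Prox-regularity, Nonconvex proximal mapping

\section{Introduction}

Let $\bX$ and $\bY$ be finite-dimensional Hilbert spaces, and let $f:\bX\to\R\cup\{+\infty\}$ be proper and lower semicontinuous (lsc). Given a linear operator $A:\bX\to\bY$ and $b\in\bY$, put
\[
\E:=\{x\in\bX\mid Ax=b\},\qquad \fE:=f+\delta_\E,\qquad \F:=\E\cap\dom f,
\]
where $\delta_\E$ is the indicator function of $\E$. This paper concerns the problem
\begin{equation}\label{P}
\min_{x\in\bX}\ \Big\{\lambda f(x)+\frac12\|x-z\|^2\ \Big|\ Ax=b\Big\}\tag{P}
\end{equation}
with parameter $\lambda>0$ and center $z\in\bX$. It is the subproblem of the proximal gradient method under affine constraints. For $f=\delta_\K$ it asks for a projection of $z$ onto $\K\cap\E$.

\subsection{Dual representation}

Following Hou, Tang, Toh and Wang~\cite{HTTW}, we call \eqref{P} \emph{dual-representable} at $z$ if some $y\in\bY$ satisfies
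\begin{equation}\label{eq:inclusion}
0\in A\Prox_{\lambda f}(z+A^*y)-b .
\end{equation}
Such a $y$ solves an unconstrained convex problem, and it yields a global solution of \eqref{P} through the proximal mapping of $f$ alone. For convex projections, this representation was studied by Deutsch, Li and Ward~\cite{DLW}. Nonconvex instances appear in \cite{QY} for low-rank Euclidean distance matrices and in \cite{RiNNAL} for spherical constraints. The general nonconvex result is \cite[Theorem~2]{HTTW}, restated below as Theorem~\ref{thm:main}.

The only earlier proof of that theorem known to us is the original one. It relies on a theorem of Poliquin and Rockafellar \cite[Theorem~4.4]{PR}, by which the proximal mapping of a prox-regular function, for suitable $\lambda$, is locally single-valued, Lipschitz continuous and equal to a localized resolvent of the subdifferential. The proof applies this theorem to $f$, shows that $\fE$ is also prox-regular, and applies the theorem again to $\fE$. It then obtains a multiplier from the sum rule, and uses the Lipschitz estimate to fit the various neighborhoods together.

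We keep from \cite{HTTW} the choice of the multiplier and remove the rest. The observation is that no regularity of either proximal mapping is needed. It suffices that every point whose objective value is no worse than that of the reference point lies close to it. This one fact makes the primal solution and the multiplier small. It also confines all competitors in the Lagrangian to the ball on which the definition of prox-regularity applies. Localizing minimizers by a quadratic minorant is a classical device, which we take from \cite[Section~4]{PR} and \cite[Proposition~13.37]{RW}; see also \cite[Lemma~3.13]{LOC} for a related passage from local to global subgradient inequalities. None of these results is invoked in our proof.

\subsection{Contributions}

\begin{enumerate}
\item We prove \cite[Theorem~2]{HTTW} under its original hypotheses, using only the definitions, the Cauchy--Schwarz inequality and the existence of a minimizer of an lsc function on a compact set.
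\item We read off from the proof an explicit neighborhood and a bound on the multiplier. The Lipschitz continuity of the solution, an ingredient of the original proof, becomes a consequence.
\item We extend the range $\lambda\rho<1$, where $\rho$ is the constant of prox-regularity, to $\lambda\rho\le1$, and show that this range is sharp.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:dual} contains the proof, which is complete by the end of Subsection~\ref{subsec:main}, and then the two refinements. Section~\ref{sec:app} treats projections and proximal gradient steps. Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

The open ball with center $x$ and radius $\epsilon$ is $\bB_\epsilon(x)$. We write $\Prox_g(w)$ for the set of minimizers of $g+\frac12\|\cdot-w\|^2$. A vector $v$ is a regular subgradient of $g$ at $x\in\dom g$ if
\[
g(x')\ge g(x)+\langle v,x'-x\rangle+o(\|x'-x\|).
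\]
The limiting subdifferential \cite[Definition~8.3]{RW} is denoted by $\partial g(x)$. It contains all regular subgradients, and $\partial\delta_\E(x)=(\ker A)^\perp=A^*\bY$ for $x\in\E$. The main proof uses no other property of $\partial$.

\section{Dual representation}\label{sec:dual}

We work under the standing assumption of \cite{HTTW}. Recall that $f$ is \emph{prox-bounded} if $\gamma f+\frac12\|\cdot-a\|^2$ is bounded below for some $\gamma>0$ and $a\in\bX$. Its \emph{threshold} $\lambda_f$ is the supremum of these $\gamma$.

\begin{assumption}\label{ass}
The function $f$ is proper, lsc and prox-bounded, $0<\lambda<\lambda_f$, $A$ is surjective, and $\F\ne\emptyset$.
\end{assumption}

For $w\in\bX$ define
\[
q_w(x):=\lambda f(x)+\tfrac12\|x\|^2-\langle w,x\rangle .
\]
Then $\Prox_{\lambda f}(w)$ is the set of minimizers of $q_w$ on $\bX$, and the solutions of \eqref{P} are the minimizers of $q_z$ on $\E$. The Lagrangian
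\[
L(x,y):=\lambda f(x)+\tfrac12\|x-z\|^2+\langle y,b-Ax\rangle
\]
differs from $q_{z+A^*y}(x)$ by a term independent of $x$. Thus \eqref{eq:inclusion} says that $L(\cdot,y)$ has a minimizer $x$ lying in $\E$. In that case $\inf L(\cdot,y)=\lambda f(x)+\frac12\|x-z\|^2$. By weak duality, $x$ solves \eqref{P}, $y$ maximizes the dual function, and there is no duality gap.

If $x\in\dom f$ and $w=x+\lambda v$, expanding the square gives
\begin{equation}\label{eq:square}
q_w(x')-q_w(x)=\lambda\big[f(x')-f(x)-\langle v,x'-x\rangle\big]+\tfrac12\|x'-x\|^2 .
\end{equation}
When $x$ solves \eqref{P} and $w=z$, the left side is nonnegative for all $x'\in\E$, so $v$ is a regular subgradient of $\fE$ at $x$. This is Fermat's rule:
\begin{equation}\label{eq:fermat}
x\text{ solves \eqref{P}}\quad\Longrightarrow\quad (z-x)/\lambda\in\partial\fE(x).
\end{equation}

\subsection{Nonconvex proximal mapping}\label{subsec:main}

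The theorem has two hypotheses. The first definition is \cite[Definition~13.27]{RW} for the subgradient $0$, and the second is taken from \cite{HTTW}.

\begin{definition}[\bf Prox-regularity]
The lsc function $f$ is prox-regular at $\bar x\in\dom f$ for $0$, with constant $\rho\ge0$, if $0\in\partial f(\bar x)$ and there is $\epsilon>0$ such that
\begin{equation}\label{eq:PR}
f(x')\ge f(x)+\langle v,x'-x\rangle-\tfrac\rho2\|x'-x\|^2
\end{equation}
whenever $x,x'\in\bB_\epsilon(\bar x)$, $f(x)<f(\bar x)+\epsilon$, $v\in\partial f(x)$ and $\|v\|<\epsilon$.
\end{definition}

\begin{definition}[\bf Nonconvex subdifferential sum rule]
The pair $(f,\delta_\E)$ satisfies NSSR at $\bar x\in\F$ if there are $\tau,\delta>0$ such that
\begin{equation}\label{eq:NSSR}
\partial\fE(x)\cap\bB_d(0)\subseteq\big(\partial f(x)\cap\bB_{\tau d}(0)\big)+\big(A^*\bY\cap\bB_{\tau d}(0)\big)
\end{equation}
for all $x\in\F\cap\bB_\delta(\bar x)$ and $d\in(0,1]$.
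\end{definition}

\begin{theorem}[{\bf Nonconvex dual representability} {\cite[Theorem~2]{HTTW}}]\label{thm:main}
Under Assumption~\ref{ass}, let $\bar x\in\F$ be such that:
\begin{enumerate}[label=\bf(\roman*)]
\item $(f,\delta_\E)$ satisfies NSSR at $\bar x$;
\item $f$ is prox-regular at $\bar x$ for $0$ with a constant $\rho\in(0,1/\lambda)$, and $\Prox_{f/\rho}(\bar x)=\{\bar x\}$.
\end{enumerate}
Then \eqref{P} is dual-representable at every $z$ in a neighborhood of $\bar x$.
\end{theorem}

\begin{proof}
After translating and adding a constant to $f$, we may assume that $\bar x=0$ and $f(0)=0$, so that $b=0$. Put $\mu:=1-\lambda\rho>0$. Since $0\in\Prox_{f/\rho}(0)$, we have $f\ge-\frac\rho2\|\cdot\|^2$. Hence $q_w(x)\ge\frac\mu2\|x\|^2-\|w\|\|x\|$ for all $w,x\in\bX$, and so
\begin{equation}\label{eq:level}
q_w(x)\le0\quad\Longrightarrow\quad\|x\|\le2\|w\|/\mu .
\end{equation}
For $z=0$ this shows that $y=0$ solves \eqref{eq:inclusion}. Let $z\ne0$.

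\smallskip
\noindent\emph{The multiplier.}
The set $\E\cap\{q_z\le0\}$ contains $0$ and is compact by \eqref{eq:level}. Thus \eqref{P} has a solution $x$, and $q_z(x)\le0$. By \eqref{eq:fermat}, $u:=(z-x)/\lambda\in\partial\fE(x)$. As $z\to0$, \eqref{eq:level} gives
\[
x\to0,\qquad u\to0,\qquad \lambda f(x)\le\langle z,x\rangle\to0 .
\]
So for small $z$ we can apply \eqref{eq:NSSR} with $d:=\|u\|+\|z\|/\lambda$ and write $u=v-A^*y/\lambda$, where $v\in\partial f(x)$ and $\|v\|<\tau d$. Set
\[
w:=z+A^*y=x+\lambda v .
\]
Then $v\to0$ and $w\to0$ as well. For all sufficiently small $z$ we therefore have
\begin{equation}\label{eq:small}
f(x)<\epsilon,\qquad\|v\|<\epsilon,\qquad 2\|w\|/\mu<\epsilon .
\end{equation}

\noindent\emph{Global optimality.}
Let $x'\in\bX$ satisfy $q_w(x')\le q_w(x)$. Since $Ax=0$, we have $q_w(x)=q_z(x)\le0$. By \eqref{eq:level} and \eqref{eq:small}, both $x$ and $x'$ lie in $\bB_\epsilon(0)$, and \eqref{eq:PR} applies. Inserting it into \eqref{eq:square} gives
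\begin{equation}\label{eq:growth}
q_w(x')-q_w(x)\ge\tfrac\mu2\|x'-x\|^2 ,
\end{equation}
which forces $x'=x$. Hence $\Prox_{\lambda f}(z+A^*y)=\{x\}$, and $y$ solves \eqref{eq:inclusion}.
\end{proof}

\begin{remark}[\bf The convex case]
For convex $f$, \cite[Theorem~1]{HTTW} states that \eqref{P} is dual-representable at every $z$ if and only if $\partial\fE=\partial f+A^*\bY$ on $\F$. No localization is needed there, and the argument of \cite{HTTW} can be summarized as follows. For $x\in\F$ and $z=x+\lambda u$, identity \eqref{eq:square} and convexity give
\begin{align*}
u\in\partial\fE(x)&\iff x\text{ solves \eqref{P}},\\
u\in\partial f(x)+A^*\bY&\iff x\in\Prox_{\lambda f}(z+A^*y)\text{ for some }y .
\end{align*}
The second condition on the right always implies the first, and \eqref{P} has exactly one solution for each $z$. So the two conditions agree for all $(x,u)$ exactly when \eqref{P} is dual-representable at every $z$.
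\end{remark}

\subsection{An explicit neighborhood}

The proof above needs no bookkeeping of constants, but they are easy to recover.

\begin{corollary}[\bf Quantitative dual representability]\label{cor:radius}
In the setting of Theorem~\ref{thm:main}, let $\mu:=1-\lambda\rho$ and
\[
r:=\min\Big\{\frac{\mu\delta}{2},\ \frac{\lambda\mu}{4},\ \sqrt{2\lambda\epsilon},\ \frac{\lambda\mu\epsilon}{4\tau},\ \frac{\mu^2\epsilon}{2+8\tau}\Big\}.
\]
For each $z\in\bB_r(\bar x)$, the inclusion \eqref{eq:inclusion} has a solution $y$ with $\|A^*y\|\le4\tau\|z-\bar x\|/\mu$. On this ball, the solution of \eqref{P} is unique and is Lipschitz continuous in $z$ with constant $1/\mu$.
\end{corollary}

\begin{proof}
Keep the normalization and notation of the preceding proof, with $x=v=w=0$ and $y=0$ when $z=0$. For $0<t:=\|z\|<r$ we have
\[
\|x\|\le\frac{2t}{\mu}<\delta,\qquad
d\le\frac{\|x\|+2t}{\lambda}\le\frac{4t}{\lambda\mu}<1,\qquad
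\lambda f(x)\le\langle z,x\rangle-\tfrac12\|x\|^2\le\frac{t^2}{2}<\lambda\epsilon .
\]
Thus \eqref{eq:NSSR} applies, and it gives
\[
\|v\|<\frac{4\tau t}{\lambda\mu}<\epsilon,\qquad
\|A^*y\|<\frac{4\tau t}{\mu},\qquad
\|w\|\le\frac{(1+4\tau)t}{\mu}<\frac{\mu\epsilon}{2}.
\]
So \eqref{eq:small} holds and $x$ is the only minimizer of $q_w$. Since $q_w=q_z$ on $\E$, it is the only solution of \eqref{P}.

Inequality \eqref{eq:growth} holds for every $x'\in\bB_\epsilon(0)$. Given $z_1,z_2\in\bB_r(0)$, add its instances for $(w_1,x_1,x_2)$ and $(w_2,x_2,x_1)$. As $A(x_1-x_2)=0$, this yields
\[
\mu\|x_1-x_2\|^2\le\langle w_1-w_2,x_1-x_2\rangle=\langle z_1-z_2,x_1-x_2\rangle\le\|z_1-z_2\|\|x_1-x_2\| .\qedhere
\]
\end{proof}

\subsection{The critical parameter}

Because the proof does not rely on single-valuedness or continuity of a proximal mapping, it also works when $\mu=0$.

\begin{proposition}[\bf Dual representability for $\lambda\rho=1$]\label{prop:critical}
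Theorem~\ref{thm:main} remains true if {\bf(ii)} holds with $\rho=1/\lambda$.
\end{proposition}

\begin{proof}
Normalize as before. The function $q_0$ is lsc, and it is positive away from the origin because $\Prox_{\lambda f}(0)=\{0\}$. Since $\lambda<\lambda_f$, there are $\gamma>\lambda$, $a\in\bX$ and $C\in\R$ such that $q_0(x)\ge\frac12\|x\|^2-\frac{\lambda}{2\gamma}\|x-a\|^2-C$ for all $x$. Hence $q_0(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and
\[
c(s):=\inf_{\|x\|\ge s}\frac{q_0(x)}{\|x\|}>0\qquad\text{for every }s>0 .
\]
So each set $\{q_w\le0\}$ is compact, and it lies in $\bB_s(0)$ when $\|w\|<c(s)$. These are the only consequences of \eqref{eq:level} used in the proof of Theorem~\ref{thm:main}. Repeat that proof with $\|w\|<c(\epsilon)$ as the last condition in \eqref{eq:small}. Inequality \eqref{eq:growth}, now with $\mu=0$, rules out $q_w(x')<q_w(x)$. Thus $x\in\E\cap\Prox_{\lambda f}(z+A^*y)$.
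\end{proof}

The next example shows that the single-valuedness used in the original proof can fail in this setting, both for $f$ and for $\fE$.

\begin{example}[\bf Multivalued proximal mappings]
Let $h:[0,\infty)\to\R$ agree with $t^2$ at $0$ and at the points $2^k$, $k\in\mathbb Z$, and be affine on each $[2^k,2^{k+1}]$. It is convex and increasing, with $t^2\le h(t)\le4t^2$. Take
\[
f(x)=h(\|x\|)-\tfrac12\|x\|^2,\qquad\lambda=1,\qquad\bar x=0,\qquad b=0,
\]
and any surjective $A$ with $\ker A\neq\{0\}$. Then $f\ge0$ and $\Prox_f(0)=\{0\}$. Since $f+\frac12\|\cdot\|^2$ is finite and convex, \eqref{eq:PR} holds with $\rho=1$, and $\partial\fE(x)=\partial f(x)+A^*\bY$ for $x\in\E$. This sum is orthogonal, because $\partial f(x)\subseteq\R x\subseteq\E$. So NSSR holds with $\tau=1$, and Proposition~\ref{prop:critical} applies.

Now let $e\in\E$ be a unit vector. The slope of $h$ on $[2^k,2^{k+1}]$ is $3\cdot2^k$. At $z=3\cdot2^ke$, both $\Prox_f(z)$ and $\Prox_{\fE}(z)$ therefore equal the segment $[2^k,2^{k+1}]\,e$. These points $z$ accumulate at $\bar x$.
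\end{example}

\begin{example}[\bf Failure for $\lambda\rho>1$]\label{ex:cos}
Let $\bX=\bY=\R$, $Ax=x$, $b=0$, $\bar x=0$ and $f(x)=\cos x$. Then $\lambda_f=\infty$, \eqref{eq:PR} holds with $\rho=1$, and $\Prox_f(0)=\{0\}$. NSSR holds with $\tau=1$, since $\partial f(0)=\{0\}$ and $A^*\bY=\R$. If $\lambda>1$, then $q_w''(0)=1-\lambda<0$ for every $w$. The only feasible point thus minimizes no $q_w$, and \eqref{P} is not dual-representable at any $z$.
\end{example}

\section{Applications}\label{sec:app}

Two consequences drawn in \cite{HTTW} also follow without outside results.

\subsection{Projection problem}

\begin{corollary}[{\cite[Theorem~5]{HTTW}}]
Let $A$ be surjective, $\K$ closed and $\bar x\in\K\cap\E$. Suppose that $\delta_\K$ is prox-regular at $\bar x$ for $0$ and that $(\delta_\K,\delta_\E)$ satisfies NSSR at $\bar x$. Then the projection problem onto $\K\cap\E$ is dual-representable near $\bar x$.
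\end{corollary}

\begin{proof}
Let $\rho>0$ be a constant of prox-regularity for $f=\delta_\K$. All positive multiples of $f$ equal $f$. Hence $\Prox_{f/\rho}(\bar x)=\{\bar x\}$, and \eqref{P} does not depend on $\lambda$. Apply Theorem~\ref{thm:main} with $\lambda=1/(2\rho)$.
\end{proof}

\subsection{Proximal gradient problem}

In a proximal gradient step, $\lambda$ is a stepsize and may be reduced. The condition on $\Prox_{f/\rho}$ can then be dropped.

\begin{corollary}[\bf Small stepsizes]\label{cor:small}
Let $f$ be proper, lsc and prox-bounded, and let $A$ be surjective. Suppose that $f$ is prox-regular at $\bar x\in\F$ for $0$ and that $(f,\delta_\E)$ satisfies NSSR at $\bar x$. Then for every sufficiently small $\lambda>0$, \eqref{P} is dual-representable near $\bar x$.
\end{corollary}

\begin{proof}
Assume $\bar x=0$ and $f(0)=0$. Taking $x=v=0$ in \eqref{eq:PR} gives $f\ge-\frac\rho2\|\cdot\|^2$ on $\bB_\epsilon(0)$. Outside this ball, prox-boundedness gives $f(x)\ge-C(1+\|x\|^2)\ge-C(1+\epsilon^{-2})\|x\|^2$ for some $C>0$. Fix $\rho'>\max\{\rho,2C(1+\epsilon^{-2})\}$. Then \eqref{eq:PR} holds with $\rho'$, $\Prox_{f/\rho'}(0)=\{0\}$ and $\lambda_f\ge1/\rho'$. Theorem~\ref{thm:main} applies whenever $\lambda<1/\rho'$.
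\end{proof}

\begin{remark}
The statement of \cite[Corollary~1]{HTTW} has ``sufficiently large'' in place of ``sufficiently small''. This appears to be a misprint: Example~\ref{ex:cos} shows that the assertion is false for large $\lambda$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

Local dual representability follows from the sublevel bound \eqref{eq:level}, one use of the sum rule and one use of the prox-regularity inequality. The regularity theory of proximal mappings is not needed. Without it, the theorem extends to the sharp range $\lambda\rho\le1$, and for $\lambda\rho<1$ it holds on a ball determined explicitly by the constants in its hypotheses.

\begin{thebibliography}{9}

\bibitem{DLW}
F.~Deutsch, W.~Li, and J.~D. Ward.
A dual approach to constrained interpolation from a convex subset of Hilbert space.
\emph{J. Approx. Theory}, 90:385--414, 1997.

\bibitem{RiNNAL}
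D.~Hou, T.~Tang, and K.-C. Toh.
A low-rank augmented Lagrangian method for doubly nonnegative relaxations of mixed-binary quadratic programs.
arXiv:2502.13849, 2025.

\bibitem{HTTW}
D.~Hou, T.~Tang, K.-C. Toh, and S.~Wang.
On the efficient computation of proximal operators of affine-constrained nonconvex functions.
arXiv:2602.23626, 2026.

\bibitem{LOC}
E.~Laude, P.~Ochs, and D.~Cremers.
Bregman proximal mappings and Bregman--Moreau envelopes under relative prox-regularity.
arXiv:1907.04306, 2019.

\bibitem{PR}
R.~A. Poliquin and R.~T. Rockafellar.
Prox-regular functions in variational analysis.
\emph{Trans. Amer. Math. Soc.}, 348:1805--1838, 1996.

\bibitem{QY}
H.-D. Qi and X.~Yuan.
Computing the nearest Euclidean distance matrix with low embedding dimensions.
\emph{Math. Program.}, 147:351--389, 2014.

\bibitem{RW}
R.~T. Rockafellar and R.~J.-B. Wets.
\emph{Variational Analysis}.
Springer, Berlin, 1998.

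\end{thebibliography}

\end{document}
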